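# A Stability Perspective: When Can a Black-Box Sampler Recycle Its Own Samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multiple importance sampling (AMIS) trains each proposal on the samples drawn so far. It then weights every sample by the average of all proposals, including those trained on that sample. It has been open which adaptation rules leave this estimator valid. We answer in terms of stability, with no assumption on the model class, the dimension or the batch size. Suppose that the weights are bounded and that replacing one of the $n$ samples changes each log proposal density by at most $\gamma$. Then consistency is guaranteed if and only if $\gamma=o(n^{-1/2})$, and the worst-case error is $n^{-1/2}+\min\{1,\gamma\sqrt n\}$ up to a logarithmic factor. A second threshold is sharp even in its constant. For $\gamma=\kappa\log n/n$ with $\kappa<1$, AMIS satisfies a central limit theorem with the variance it would have without adaptation. For every $\kappa>1$, even the rate $n^{-1/2}$ can fail. The proofs treat the sampler as a self-consuming training loop and adapt the notion of *recursive stability*.

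## 1 Introduction

Importance sampling is used throughout Bayesian inference and off-policy evaluation, and its accuracy depends on the proposal distribution. When samples come from several proposals, the *balance heuristic* weights them as if they had all come from the average proposal (Veach & Guibas, 1995; Owen & Zhou, 2000). A few poor proposals then do little harm. AMIS (Cornuet et al., 2012) applies these weights to proposals that are learned from earlier samples. The same weights are used to reuse trajectories in policy optimization (Papini et al., 2019).

The combination performs well in experiments, but it is circular. The weight of a sample depends on later proposals, and these were trained on that sample and on its descendants. The estimator is therefore biased, and its error is not a martingale. A flexible model can memorize the samples and drive their weights to zero.

Which adaptation rules make recycling safe? Cornuet et al. (2012) left the convergence of AMIS open. Marin et al. (2019) proved consistency for a modified parametric scheme with growing batches. Thijssen & Kappen (2018) formulated the problem for generic adaptation rules and proved consistency for other weights. None of these results covers the balance heuristic with a general learned proposal.

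Our starting point is that AMIS is a self-consuming loop, in which a generative model is repeatedly retrained on its own accumulated outputs. Fu et al. (2025) study generalization in such loops through *recursive stability*, the effect of one example after it has passed through all later generations. We carry this idea over to sampling and make three contributions.

1. **A generalization bound for self-generated data.** We bound the generalization gap of a stable learner on adaptively generated samples by the recursive stability of the sampler. The latter is $O(\gamma\sqrt n)$, although the number of samples affected by one replacement can grow exponentially in $\gamma n$.

2. **The consistency threshold.** AMIS has error $O(n^{-1/2}+\gamma\sqrt n)$, and we prove a lower bound that matches up to a logarithm. The condition $\gamma\sqrt n\to0$ is necessary and sufficient for a consistency guarantee.

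3. **The threshold for the Monte Carlo rate.** Let $\gamma=\kappa\log n/n$ and let the weights be bounded by one. The worst-case mean absolute error, multiplied by $\sqrt n$, tends to the i.i.d. value $\sqrt{2/\pi}$ if $\kappa<1$ and to infinity if $\kappa>1$.

## 2 Related Work

**Adaptive importance sampling.** For proposals fixed in advance, the balance heuristic is unbiased and its variance is well understood (Veach & Guibas, 1995; Owen & Zhou, 2000). Under adaptation, one can weight each sample by the proposal that generated it. The error is then a martingale, and limit theorems are available (Portier & Delyon, 2018; Thijssen & Kappen, 2018), but the protection given by averaging the proposals is lost. The closest result that keeps the balance heuristic is due to Marin et al. (2019). They fit a finite-dimensional parameter to the latest batch only and let the batch sizes diverge.

**Algorithmic stability.** Uniform stability was introduced by Bousquet & Elisseeff (2002), and its consequences for independent data are now well understood (Feldman & Vondrák, 2018; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). Mohri & Rostamizadeh (2010) treat stationary mixing sequences, but an adaptive sampler need be neither stationary nor mixing. Neel & Roth (2018) show that differentially private data collection limits the bias of sample means. Fu et al. (2025) bound the generalization error of self-consuming loops. For transformers trained on accumulated data, their bound grows at least exponentially with the number of generations.

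**Remark 1.** We take from Fu et al. (2025) the plan of separating the direct effect of a sample from its effect through later generations. Our moment argument follows the exchangeable-pair method of Chatterjee (2007). The two estimates in Theorem 2 use, respectively, the calculation behind advanced composition (Dwork et al., 2010) and the coupling approach to concentration (Chazottes et al., 2007).

## 3 Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. All functions are assumed measurable.

### 3.1 Adaptive Samplers as Self-consuming Loops

Let $(\mathcal X,\lambda)$ be a $\sigma$-finite standard Borel measure space. A *sampler* generates $S=(X_1,\dots,X_n)$ by drawing each $X_t$ from a positive density $q_t^S$ that depends only on $X_1,\dots,X_{t-1}$. This includes sampling in batches. We write $q(h)=\int hq\,d\lambda$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

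The AMIS estimator of $I=\int f\,d\lambda$ is
$$
\hat I_n=\frac1n\sum_{t=1}^n w_S(X_t),\qquad w_S=\frac f{\bar q_S},\qquad \bar q_S=\frac1n\sum_{t=1}^n q_t^S .
$$
We assume throughout that
$$
|f|\le M\bar q_S\quad\text{for every }S. \tag{1}
$$
This restricts only the average proposal. It holds with $M=M_0/\alpha$ if $|f|\le M_0q_0$ for a fixed density $q_0$ that supplies a fraction $\alpha$ of the proposals, or a fraction $\alpha$ of each proposal. The density $q_0$ plays the role of the real data in a self-consuming loop.

### 3.2 Algorithmic Stability

Two sequences in $\mathcal X^n$ are *neighbors* if they differ in one coordinate.

**Definition 1 (Uniform Stability).** A family of functions $\ell_S:\mathcal X\to\mathbb R$ is *$\beta$-stable* if $\sup_x|\ell_S(x)-\ell_{S'}(x)|\le\beta$ for all neighbors $S,S'$. A sampler is *$\gamma$-stable* if $\log q_t^S$ is $\gamma$-stable for every $t$.

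This definition holds all other samples fixed, so it is a property of the training rule alone. In a running sampler, a replacement also changes the distribution of every later sample. The next definition measures that effect.

**Definition 2 (Recursive Stability).** Given $S$, draw $X_i'\sim q_i^S$, and let $S^i$ be $S$ with $X_i$ replaced by $X_i'$. For $p\ge1$, put
$$
L_i=\prod_{t>i}\frac{q_t^{S^i}(X_t)}{q_t^S(X_t)},\qquad
\varepsilon_p=\frac1n\sum_{i=1}^n\big\|(1-L_i)_+\big\|_p .
$$

Given $\mathcal F_i$ and $X_i'$, the expectation of $(1-L_i)_+$ is the total variation (TV) distance between the laws of the future before and after the replacement. Thus $\varepsilon_1$ is an averaged analogue of the TV recursive stability of Fu et al. (2025).

## 4 General Theoretical Results

For a data-dependent function $\ell_S$, define the generalization gap on the mixture of all generations by
$$
G[\ell]=\frac1n\sum_{t=1}^n\big(\ell_S(X_t)-q_t^S(\ell_S)\big).
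$$
Since $\bar q_S(w_S)=I$ for every $S$, the error of AMIS is exactly such a gap:
$$
\hat I_n-I=G[w]. \tag{2}
$$

**Theorem 1 (General Generalization Bound).** *Let the sampler be $\gamma$-stable, and let $\ell_S$ be $\beta$-stable with $|\ell_S|\le B$. For every $p\ge2$,*
$$
\|G[\ell]\|_p\le 2B\varepsilon_p+\beta+\sqrt{2pB\,(2\beta+B\gamma+2B/n)} .
$$

**Theorem 2 (Recursive Stability of Stable Samplers).** *Every $\gamma$-stable sampler has the following properties.*

*(a) For all $p\ge2$, $\varepsilon_p\lesssim\gamma\sqrt{np}$.*

*(b) If $F:\mathcal X^n\to\mathbb R$ changes by at most $b$ between neighbors, then for every $t$ and every history,*
$$
\big|\mathbb E[F\mid\mathcal F_t]-\mathbb E[F\mid\mathcal F_{t-1}]\big|\le b\,e^{\gamma n/2}.
$$

**Remark 2. Two Measures of Propagation.** Part (b) counts how many later samples change after one replacement. This number can grow exponentially, as do the bounds of Fu et al. (2025). Part (a) measures how much the later samples reveal about the replacement. It has no exponential factor, because a loop that amplifies a perturbation also amplifies its own sampling noise. Part (a) determines the consistency threshold, and part (b) determines the threshold for the rate $n^{-1/2}$.

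**Remark 3. Proof Sketch of Theorem 1.** Classical stability proofs exchange $X_i$ with $X_i'$. Here the exchange multiplies the joint density by $L_i$. We therefore split
$$
1=\underbrace{(1-L_i)_+}_{\text{effect on later generations}}+\underbrace{\min\{1,L_i\}}_{\text{exchangeable part}} .
$$
Recursive stability controls the first part. The second part is exactly invariant under the exchange, so uniform stability applies to it.

## 5 Theoretical Analysis of Sample Recycling

Define the worst-case error
$$
\operatorname{Err}(n,\gamma)=\sup\mathbb E|\hat I_n-I|,
$$
where the supremum is over all spaces, all $\gamma$-stable samplers of length $n$, and all $f$ satisfying (1) with $M=1$.

### 5.1 The Threshold for Consistency

**Theorem 3.** *(a) For every $\gamma$-stable sampler satisfying (1), with probability at least $1-\delta$,*
$$
|\hat I_n-I|\lesssim M\big(n^{-1/2}+\gamma\sqrt n\big)\sqrt{\log(e/\delta)} .
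$$

*(b) For $\gamma>0$ and $\chi=\min\{1,\gamma\sqrt n\}$,*
$$
\frac1{\sqrt n}+\frac{\chi}{\log(e/\chi)}\;\lesssim\;\operatorname{Err}(n,\gamma)\;\lesssim\;\frac1{\sqrt n}+\chi .
$$
*In particular, $\operatorname{Err}(n,\gamma_n)\to0$ if and only if $\gamma_n\sqrt n\to0$.*

**Remark 4. Memorization Through Descendants.** At $\gamma=n^{-1/2}$, a sample has a vanishing direct effect on its own weight, yet the bias can be of constant order. In our construction, one generation stores a faint linear code of the previous one, and a later generation decodes it. All proposal densities stay in $[1/2,3/2]$, so the failure is unrelated to heavy-tailed weights.

**Remark 5. Why Stability Is Measured Pointwise.** Stability of the proposals in TV would not suffice. On the circle with its uniform measure, let each proposal put an arbitrarily small total mass on narrow spikes at the earlier samples. As the spikes narrow, the weights of $X_1,\dots,X_{n-1}$ tend to zero.

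### 5.2 The Threshold for the Monte Carlo Rate

Had the realized proposals been fixed in advance, the balance heuristic would have variance $V_S/n$, where
$$
V_S=\frac1n\sum_{t=1}^n\operatorname{Var}_{q_t^S}(w_S).
$$
Write $v_n=\mathbb EV_S$.

**Theorem 4.** *Fix $\kappa>0$ and let $\gamma_n=\kappa\log n/n$.*

*(a) Suppose $\kappa<1$. For every sequence of $\gamma_n$-stable samplers and integrands satisfying (1) with $M=1$,*
$$
V_S-v_n\to0\ \text{ in probability},\qquad n\,\mathbb E(\hat I_n-I)^2-v_n\to0 .
$$
*If $v_n\to v$, then $\sqrt n(\hat I_n-I)$ converges in law to $N(0,v)$. Moreover, $\sqrt n\operatorname{Err}(n,\gamma_n)\to\sqrt{2/\pi}$.*

*(b) Suppose $\kappa>1$. Then $\sqrt n\operatorname{Err}(n,\gamma_n)\to\infty$.*

**Remark 6. Origin of the Constant.** The loop can amplify a fluctuation by $e^{\gamma n/2}=n^{\kappa/2}$. Sampling fluctuations have size $n^{-1/2}$, so they can reach constant size when $\kappa>1$. The final weights can then be correlated with the noise of the early samples.

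**Remark 7. Learning Rates.** Let $q_t$ be a mixture of $q_0$, with weight $\alpha$, and the density proportional to $q_0(x)\exp(\eta\sum_{s<t}k(x,X_s))$, where $|k|\le1$ is arbitrary. This sampler is $4\eta$-stable. Recycling is therefore consistent for $\eta=o(n^{-1/2})$ and has no first-order cost for $\eta=o(\log n/n)$.

### 5.3 Learners Trained on Recycled Weights

In the algorithm of Cornuet et al. (2012), the learner also receives the recycled weights. This creates a second recursion, which our results cover.

Let $f_0\ge0$ be an unnormalized target, and let $0=T_0<T_1<\cdots$ be any deterministic batch ends. For $T_k<t\le T_{k+1}$, set
$$
q_t=\alpha q_0+(1-\alpha)\mathcal A(\nu_{T_k}),\qquad
\nu_T=\sum_{j\le T}\frac{f_0(X_j)}{Q_T(X_j)}\,\delta_{X_j},\qquad Q_T=\sum_{s\le T}q_s .
$$
The learner $\mathcal A$ maps finitely supported measures to positive densities. It is *$L$-Lipschitz* if
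$$
\sup_x|\log\mathcal A(\nu)(x)-\log\mathcal A(\nu')(x)|\le L\|\nu-\nu'\|,
$$
where $\|\nu-\nu'\|$ is the total mass of $|\nu-\nu'|$.

**Theorem 5.** *Let $\mathcal A$ be $L$-Lipschitz, and suppose $f_0\le M_0q_0$ and $|f|\le M_0q_0$. There are $c,C>0$, depending only on $L,M_0,\alpha$, such that*
$$
\|\hat I_n-I\|_p\le C\sqrt p\,n^{-c}\qquad(p\ge2).
$$
*Hence $\hat I_n\to I$ almost surely. If the first batch contains at least a fixed positive fraction of the $n$ samples, the sampler is $O(1/n)$-stable, so Theorem 4(a) applies after rescaling $f$.*

**Remark 8. Comparison with Previous Works.** Unlike the result of Marin et al. (2019), Theorem 5 keeps the recycled weights in training, allows batches of size one, and needs no finite-dimensional parameter. For example, take $p_\theta\propto q_0e^{\langle\theta,\Phi\rangle}$, with features of norm at most one in any Hilbert space. Fit $\theta$ by minimizing $-\int\log p_\theta\,d\nu+r\|\theta\|^2/2$. The objective is $r$-strongly convex and $\|\nabla_\theta\log p_\theta\|\le2$, so this learner is $(4/r)$-Lipschitz.

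## 6 Conclusion

We used recursive stability to determine when an adaptive sampler can recycle its own samples. Consistency is guaranteed exactly below the stability scale $n^{-1/2}$. The nonadaptive central limit theorem holds below $\log n/n$, and the Monte Carlo rate can fail above it. These are worst-case thresholds under the bounded-weight condition (1), so a particular learner may do better. We have not closed the logarithmic gap in Theorem 3(b) or treated the boundary case $\kappa=1$.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.
- J.-R. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 2007.
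- J.-M. Cornuet, J.-M. Marin, A. Mira, and C. P. Robert. Adaptive multiple importance sampling. *Scandinavian Journal of Statistics*, 2012.
- C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- S. Fu, Y. Wang, Y. Chen, X. Tian, and D. Tao. A theoretical perspective: How to prevent model collapse in self-consuming training loops. *ICLR*, 2025.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- J.-M. Marin, P. Pudlo, and M. Sedki. Consistency of adaptive importance sampling and recycling schemes. *Bernoulli*, 2019. arXiv:1211.2548.
- M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 2010.
- S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. *ICML*, 2018.
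- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
- A. Owen and Y. Zhou. Safe and effective importance sampling. *JASA*, 2000.
- M. Papini, A. M. Metelli, L. Lupo, and M. Restelli. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.
- F. Portier and B. Delyon. Asymptotic optimality of adaptive importance sampling. *NeurIPS*, 2018.
- S. Thijssen and H. J. Kappen. Consistent adaptive multiple importance sampling and controlled diffusions. arXiv:1803.07966, 2018.
- E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

## A Appendix

### A.1 Auxiliary Lemmas

We write $\operatorname{clip}_a$ for coordinatewise projection onto $[-a,a]$.

**Lemma 6 (Standard Martingale Facts).** *Let $D_1,\dots,D_n$ be martingale differences with $|D_t|\le c$. Put $Z=\sum_tD_t$ and $U=\sum_t\mathbb E[D_t^2\mid\mathcal F_{t-1}]$.*

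1. *(Azuma–Hoeffding.) $\mathbb P(|Z|>u)\le2e^{-u^2/(2nc^2)}$, and $\|Z\|_p\lesssim c\sqrt{np}$ for $p\ge2$.*
2. *(Rosenthal; Hall & Heyde, 1980, Chapter 2.) $\mathbb EZ^4\lesssim\mathbb EU^2+c^2\,\mathbb EU$.*
3. *(Hall & Heyde, 1980, Chapter 3.) In a triangular array, if $c\to0$ and $U$ tends in probability to a constant $v$, then $Z$ converges in law to $N(0,v)$.*

**Lemma 7.** *If two densities satisfy $|\log(q/q')|\le\gamma$, then $\mathrm{TV}(q,q')\le\gamma/2$ and $\mathrm{KL}(q\|q')\le\gamma^2$.*

*Proof.* We have $|q-q'|\le\tanh(\gamma/2)(q+q')$, so $\int|q-q'|\le\gamma$. Also $\mathrm{KL}(q\|q')\le\int(q-q')\log(q/q')\le\gamma^2$. ∎

**Lemma 8.** *For finite $\mathcal X$, let $N(x)=\sum_t\big(\mathbf 1\{X_t=x\}-\mathbb P(X_t=x\mid\mathcal F_{t-1})\big)$. Then*
$$
\sum_xN(x)=0,\qquad \mathbb EN(x)^2\le\sum_t\mathbb P(X_t=x),\qquad \hat I_n-I=\frac1n\sum_xN(x)w_S(x).
$$

*Proof.* The first claim is immediate. The second follows from orthogonality of martingale differences, and the third restates (2). ∎

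### A.2 Proof of Theorem 1

Write $G(S)=G[\ell]$. Between neighbors, the empirical average in $G$ changes by at most $\beta+2B/n$. By Lemma 7, each $q_t^S(\ell_S)$ changes by at most $\beta+B\gamma$. Hence $G$ changes by at most
$$
\Delta=2\beta+B\gamma+2B/n .
$$

Fix $i$. The joint density of $(S,X_i')$ is $r=q_i^S(X_i')\prod_tq_t^S(X_t)$. The involution $\iota:(S,X_i')\mapsto(S^i,X_i)$ preserves $\lambda^{n+1}$. Since $q_t^{S^i}=q_t^S$ for $t\le i$, we have $r\circ\iota=rL_i$. With $a_i=\min\{1,L_i\}$, it follows that $a_ir=\min\{r,r\circ\iota\}$ is invariant under $\iota$. Thus, for every bounded $h$,
$$
\mathbb E[a_i\,h(S,X_i')]=\mathbb E[a_i\,h(S^i,X_i)]. \tag{3}
$$

Let $\varphi=|G|^{p-2}G$. Splitting $1=(1-L_i)_++a_i$ and applying (3) to $\varphi(S)\ell_S(X_i')$ gives
$$
\begin{aligned}
\mathbb E\big[\varphi(S)\big(\ell_S(X_i)-q_i^S(\ell_S)\big)\big]
&=\mathbb E\big[\varphi(S)\big(\ell_S(X_i)-\ell_S(X_i')\big)\big]\\
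&\le2B\,\mathbb E\big[|\varphi|(1-L_i)_+\big]+\mathbb E\big[a_i\big(\varphi(S)\ell_S(X_i)-\varphi(S^i)\ell_{S^i}(X_i)\big)\big]\\
&\le2B\,\mathbb E\big[|\varphi|(1-L_i)_+\big]+\beta\,\mathbb E|\varphi|+B\,\mathbb E\big[a_i|\varphi(S)-\varphi(S^i)|\big].
\end{aligned}
$$
By the mean value theorem,
$$
|\varphi(S)-\varphi(S^i)|\le p\Delta\big(|G(S)|^{p-2}+|G(S^i)|^{p-2}\big).
$$
Using (3) again, $\mathbb E[a_i|\varphi(S)-\varphi(S^i)|]\le2p\Delta\,\mathbb E|G|^{p-2}$. Averaging over $i$ and applying Hölder's inequality yields
$$
\|G\|_p^p\le(2B\varepsilon_p+\beta)\|G\|_p^{p-1}+2pB\Delta\|G\|_p^{p-2}.
$$
For nonnegative numbers, $y^2\le by+c$ implies $y\le b+\sqrt c$. This proves the theorem. ∎

### A.3 Proof of Theorem 2

**(a)** Condition on $\mathcal F_i$ and $X_i'$. For $t>i$, the sample $X_t$ still has conditional density $q_t^S$ given the past. Put
$$
Z_t=\log\frac{q_t^S(X_t)}{q_t^{S^i}(X_t)} .
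$$
Then $|Z_t|\le\gamma$. Its conditional mean is a KL divergence, which lies in $[0,\gamma^2]$ by Lemma 7. Let $Z$ be the sum of the conditionally centered $Z_t$. Since $1-L_i\le-\log L_i=\sum_{t>i}Z_t$,
$$
(1-L_i)_+\le\min\{1,n\gamma^2\}+|Z|\le\gamma\sqrt n+|Z| .
$$
Lemma 6(1) gives $\|Z\|_p\lesssim\gamma\sqrt{np}$.

**(b)** Take two histories of length $t$ that differ only in their last sample. Continue them with a maximal coupling at each step. If they currently differ in $d$ positions, Lemma 7 and the triangle inequality bound the probability of a new disagreement by $d\gamma/2$. The expected final number of disagreements is therefore at most $(1+\gamma/2)^{n-t}\le e^{\gamma n/2}$.

Thus $\mathbb E[F\mid\mathcal F_t]$ varies by at most $be^{\gamma n/2}$ as $X_t$ varies. Averaging over $X_t$ proves the claim. ∎

### A.4 Proof of Theorem 3

**Upper Bounds**

Between neighbors, $\bar q_S$ changes by a factor of at most $e^\gamma$. Since $|w_S|\le M$, the family $w_S$ is $M\gamma$-stable. Apply Theorems 1 and 2(a) with $B=M$ and $\beta=M\gamma$. As $\sqrt\gamma\le\gamma\sqrt n+n^{-1/2}$, we obtain
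$$
\|G[w]\|_p\lesssim M\sqrt p\,\big(n^{-1/2}+\gamma\sqrt n\big). \tag{4}
$$
Markov's inequality with $p=\log(e^2/\delta)$ proves (a). Taking $p=2$ and using $|G[w]|\le2M$ proves the upper bound in (b).

**Lower Bound**

Independent uniform signs with $f(x)=x$ give $\operatorname{Err}(n,\gamma)\gtrsim n^{-1/2}$.

Let $m$ be the least positive odd integer with $2^m\chi\ge1$. Then $2^m\chi\le4$ and $m\le2\log(e/\chi)$. It suffices to construct a sampler with bias of order $\chi/m$.

Let $a\le1/4$ be a small absolute constant, chosen in Step 4. The implied constants in Steps 2–4 do not depend on $a$. We may assume $\chi\sqrt n/m\ge24/a$, since otherwise the bound $n^{-1/2}$ suffices.

*Step 1: The sampler.* Put $b=\lfloor n/(3m)\rfloor\ge n/(6m)$. Split time into blocks $0,\dots,m+1$ of lengths
$$
b_0=\lceil n/3\rceil,\qquad b_1=\dots=b_m=b,\qquad b_{m+1}=n-b_0-mb\ge n/4 .
$$
Let $K$ be the largest power of four for which $g:=2\sqrt K/b\le a\chi/\sqrt n$. Then $4\le K\le b$ and $g>a\chi/(2\sqrt n)$. Consequently,
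$$
A:=2^mg\sqrt n\in[a/2,\,4a],\qquad \sqrt{K/n}\ge\frac{a\chi}{24m}. \tag{5}
$$

Let $H$ be the normalized Sylvester–Hadamard matrix of order $K$. It is symmetric and orthogonal, with entries $\pm K^{-1/2}$ and trace zero. Take $\mathcal X=\{\pm e_1,\dots,\pm e_K\}\subset\mathbb R^K$, let $\lambda$ be the uniform probability measure, and let $f=1/2$.

In block $j$, use the density $1+\langle\theta_j,x\rangle$, where
$$
\theta_0=0,\qquad \theta_{j+1}=\operatorname{clip}_{1/2}\big(g\sqrt K\,HY_j\big),\qquad Y_j=\sum_{t\in\text{block }j}X_t .
$$
These densities lie in $[1/2,3/2]$, so (1) holds with $M=1$. A replacement changes each coordinate of each $\theta_j$ by at most $2g$. It therefore changes each log density by at most $4g\le\gamma$.

*Step 2: Linearization.* In block $j$, the conditional moments of a sample are $\mathbb EX_t=\theta_j/K$ and $\mathbb EX_tX_t^\top=\mathrm{Id}/K$. Put $\xi_j=Y_j-b_j\theta_j/K$. Since $\theta_0=0$ and $gb=2\sqrt K$, for $0\le j\le m$ we have
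$$
\theta_{j+1}=\operatorname{clip}_{1/2}\big(2H\theta_j+g\sqrt K\,H\xi_j\big).
$$
Define the unclipped recursion with the same noise by $z_0=0$ and $z_{j+1}=2Hz_j+g\sqrt K\,H\xi_j$. Then
$$
z_j=g\sqrt K\sum_{i<j}2^{j-1-i}H^{j-i}\xi_i . \tag{6}
$$

For a random vector $y\in\mathbb R^K$, write $\|y\|_{(p)}=(K^{-1}\sum_k\mathbb E|y_k|^p)^{1/p}$. For $i\le m$ and any $r\ge0$, each coordinate of $\sqrt KH^r\xi_i$ is a sum of $b_i$ martingale differences. They are bounded by $2\sqrt K$ and have conditional variance at most one. Since $K\le b_i$, Lemma 6(2) gives $\|\sqrt KH^r\xi_i\|_{(4)}\lesssim\sqrt{b_i}\le\sqrt n$. Hence
$$
\|z_j\|_{(4)}\lesssim2^{j-m}A\qquad(j\le m+1).
$$
Clipping is 1-Lipschitz, and $|\operatorname{clip}_{1/2}(y)-y|\le y^2$ for real $y$. Therefore
$$
\|\theta_{j+1}-z_{j+1}\|_{(2)}\le2\|\theta_j-z_j\|_{(2)}+\|z_{j+1}\|_{(4)}^2 .
$$
Summing this recursion gives $\|\theta_j-z_j\|_{(2)}\lesssim4^{j-m}A^2$. In particular, $\|\theta_j\|_{(2)}\lesssim A$. The time averages $\bar\theta=\sum_jb_j\theta_j/n$ and $\bar z=\sum_jb_jz_j/n$ satisfy
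$$
\|\bar z\|_{(4)}\lesssim A,\qquad\|\bar\theta-\bar z\|_{(2)}\lesssim A^2 . \tag{7}
$$

*Step 3: Expansion of the error.* Put $\xi=\sum_j\xi_j=\sum_xN(x)\,x$. Lemma 8 and the identity $(1+y)^{-1}=1-y+y^2/(1+y)$ give
$$
2n(\hat I_n-I)=-\langle\bar\theta,\xi\rangle+R,\qquad |R|\le2\sum_x|N(x)|\,\langle\bar\theta,x\rangle^2 .
$$
We have $\mathbb EN(x)^2\le n/K$ and $\mathbb E|\xi|^2\le n$. Since $|\bar\theta_k|\le1/2$, we also have $\bar\theta_k^2\le\bar z_k^2+|\bar\theta_k-\bar z_k|$. By Cauchy–Schwarz and (7),
$$
\mathbb E|R|+\mathbb E|\langle\bar\theta-\bar z,\xi\rangle|\lesssim A^2\sqrt{nK}. \tag{8}
$$

*Step 4: The main term.* Noise vectors from different blocks are uncorrelated. Within a block,
$$
\mathbb E\langle H^r\xi_i,\xi_i\rangle
=b_i\Big(\frac{\operatorname{tr}H^r}{K}-\frac{\mathbb E\langle H^r\theta_i,\theta_i\rangle}{K^2}\Big)
=b_i\big(\mathbf 1\{r\text{ even}\}+O(A^2)\big).
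$$
Substitute (6) into $\mathbb E\langle\bar z,\xi\rangle$. The $O(A^2)$ terms contribute $O(A^3\sqrt{nK})$ in total, and all the other terms are nonnegative. Since $m+1$ is even, the term with $i=0$ and $j=m+1$ contributes
$$
\frac{b_{m+1}}n\,g\sqrt K\,2^m\,b_0\ge\frac A{12}\sqrt{nK}.
$$
Together with (8), this gives an absolute constant $C$ such that
$$
2n\,(I-\mathbb E\hat I_n)\ge(A/12-CA^2)\sqrt{nK}.
$$
Choose $a$ with $4Ca\le1/24$. By (5),
$$
I-\mathbb E\hat I_n\ge\frac A{48}\sqrt{K/n}\ge\frac{a^2\chi}{2304\,m}.
$$
This completes the proof. ∎

### A.5 Proof of Theorem 4

Write $\gamma=\gamma_n$.

**Below the Threshold**

Put $\eta=1-\kappa$, $c_n=\gamma e^{\gamma n/2}$ and $B=n^{-\eta/3}$. Then $\sqrt n\,c_n\le n^{-\eta/2}\log n$. Call a quantity *negligible* if it is $O(n^{-r})$ for every $r$, uniformly over samplers.

Define the deterministic function $w^*(x)=\mathbb Ew_S(x)$, and let $u_S=w_S-w^*$.

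*Step 1: The weights concentrate, even at the sample points.* For fixed $x$, the martingale $W_t(x)=\mathbb E[u_S(x)\mid\mathcal F_t]$ starts at zero. By Theorem 2(b), its increments are at most $c_n$, for every $x$ and every history. By Lemma 6(1), for $s\le t$,
$$
\mathbb P\big(|W_t(x)-W_s(x)|>B/3\mid\mathcal F_s\big)\le p_n:=2\exp\Big(-\frac{B^2}{18nc_n^2}\Big),
$$
and $p_n$ is negligible.

Fix any deterministic sequence $S_0$. Stability gives $q_t^S\le e^{\gamma n}q_t^{S_0}\le n\,q_t^{S_0}$. Integrating the last display against $q_t^{S_0}$ yields
$$
\mathbb E\,q_t^S\big(\mathbf 1\{|u_S|>B\}\big)\le np_n,\qquad \mathbb P\big(|W_{t-1}(X_t)|>B/3\big)\le np_n . \tag{9}
$$
Now write
$$
u_S(X_t)=W_{t-1}(X_t)+(W_t-W_{t-1})(X_t)+(W_n-W_t)(X_t).
$$
The middle term has absolute value at most $c_n\le B/3$ for large $n$. Given $\mathcal F_t$, the point $X_t$ is fixed, so the last term exceeds $B/3$ in absolute value with probability at most $p_n$. Hence $\mathbb P(|u_S(X_t)|>B)$ is negligible.

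*Step 2: The remainder is small.* The family $\ell_S=\operatorname{clip}_B(u_S)$ is $\gamma$-stable and bounded by $B$. By Step 1, $G[u]-G[\ell]$ is negligible in $L^1$. It is bounded by $4$, so it is also negligible in $L^2$. Theorems 1 and 2(a) give
$$
\sqrt n\,\|G[\ell]\|_2\lesssim B\log n+n^{-1/2}\log n+\sqrt{B\log n}\to0 .
$$
By (2),
$$
\sqrt n(\hat I_n-I)=\frac1{\sqrt n}\sum_{t=1}^n\big(w^*(X_t)-q_t^S(w^*)\big)+o_{L^2}(1). \tag{10}
$$

*Step 3: The variance.* The first term on the right of (10) is a martingale with increments at most $2/\sqrt n$. Its conditional variances sum to
$$
V^*=\frac1n\sum_t\operatorname{Var}_{q_t^S}(w^*).
$$
By Lemma 7, $V^*$ changes by at most $3\gamma$ between neighbors. Theorem 2(b) then gives $\operatorname{Var}(V^*)\le9nc_n^2\to0$. Moreover, $|V_S-V^*|\le4\bar q_S(|u_S|)$, which tends to zero in mean by (9). These facts, (10) and Lemma 6(3) prove the first three claims.

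Finally, $v_n\le1$. Every subsequence therefore has a further subsequence along which $v_n\to v\le1$. Along it, the central limit theorem and the bounded second moments give $\sqrt n\,\mathbb E|\hat I_n-I|\to\sqrt{2v/\pi}$. Independent uniform signs with $f(x)=x$ attain $v=1$. Hence $\sqrt n\operatorname{Err}(n,\gamma_n)\to\sqrt{2/\pi}$.

**Above the Threshold**

Fix $\kappa>1$ and an integer $J\ge1$. All limits are taken as $n\to\infty$ with $J$ fixed. Put
$$
l=\log n,\quad \omega=\frac{1-1/\kappa}2,\quad b=\Big\lfloor\frac{\omega n}2\Big\rfloor,\quad a=l^{-1/2},\quad \rho=\frac{l^{3/4}}{\sqrt n},\quad h=\frac{(1-a)\gamma}2 .
$$
Let $T$ be the largest integer with $\Lambda:=\rho(1+h)^T\le a/2$. Then $\Lambda\sim a/2$ and $T\sim n/\kappa$.

Let $\lambda$ be the uniform probability measure on the triples $(k,\sigma,\tau)\in\{1,\dots,J\}\times\{\pm1\}^2$, and let $f=1/2$. The numbers $\sum_k2^{-k}s_k$, for $s\in\{\pm1\}^J$, are distinct. Fix a Lipschitz map $\psi:\mathbb R\to[-1,1]^J$ that sends each of them to its $s$.

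*Step 1: The sampler.* There are four phases.

1. **Encode.** Draw $b$ uniform samples. Let $Y_k=\sum_{t\le b}\sigma_t\mathbf 1\{k_t=k\}$ and $u=\sum_k2^{-k}\operatorname{clip}_1(l^{1/8}Y_k/\sqrt n)$.
2. **Amplify.** Set $y_0=\rho u$. For $0\le r<T$, draw a sample from the density $1+\tau\operatorname{clip}_a(y_r)$. If its last coordinate is $\tau^{(r)}$, set $y_{r+1}=y_r+h\tau^{(r)}$.
3. **Hold.** Draw $b$ samples from $1+\tau\operatorname{clip}_a(y_T)$. Let $\hat u$ be the mean of their last coordinates divided by $\Lambda$.
4. **Decode.** Draw all remaining samples from $1+\sigma\psi_k(\hat u)/2$. They form a fraction $\omega+o(1)$ of the run.

For large $n$, all these densities are at least $1/2$, so (1) holds with $M=1$.

A replacement in phase 2 changes each $y_r$ by at most $2h$, and so changes each log density by at most $2h/(1-a)=\gamma$. A replacement in phase 1 changes each $y_r$ by $O(l^{7/8}/n)=o(\gamma)$. A replacement in phase 3 changes $\hat u$ by $O(l^{1/2}/n)=o(\gamma)$. Samples in phase 4 affect no proposal. The sampler is therefore $\gamma$-stable for large $n$.

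*Step 2: The signs are recovered.* Let $s_k$ be the sign of $Y_k$, with $s_k=1$ if $Y_k=0$. By the central limit theorem, $u=\sum_k2^{-k}s_k$ with probability tending to one.

Consider the martingale
$$
R_r=h\sum_{j<r}(1+h)^{-j-1}\big(\tau^{(j)}-\operatorname{clip}_a(y_j)\big).
$$
It satisfies $\mathbb ER_T^2\le h/2=o(\rho^2)$. By Doob's inequality, $\max_{r\le T}|R_r|/\rho\to0$ in probability.

On the event $\max_r|R_r|\le\rho$, induction on $r$ shows that
$$
y_r=(1+h)^r(\rho u+R_r),\qquad |y_r|\le2\Lambda\le a,
$$
so no clipping occurs. Hence $\operatorname{clip}_a(y_T)/\Lambda-u\to0$ in probability. The conditional variance of $\hat u$ is at most $1/(b\Lambda^2)\to0$. Therefore $\psi(\hat u)-s\to0$ in probability.

*Step 3: The bias.* The densities in phases 2 and 3 are within $a\to0$ of one. At each point of $\mathcal X$, we thus have $w_S-w^\circ\to0$ in probability, where
$$
w^\circ(k,\sigma,\tau)=\frac{1/2}{1+\omega\sigma s_k/2}=\frac{1-\omega\sigma s_k/2}{2(1-\omega^2/4)} .
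$$
Both functions are bounded, so the convergence also holds in $L^2$. The space is fixed and finite, and $\mathbb EN(x)^2\le n$. By Lemma 8 and Cauchy–Schwarz,
$$
\mathbb E\hat I_n-I=\mathbb EG[w^\circ]+o(n^{-1/2}).
$$
The function $w^\circ$ is determined by phase 1, so the later terms of $G[w^\circ]$ have mean zero. The terms of phase 1 give
$$
\mathbb EG[w^\circ]=-\frac{\omega}{4(1-\omega^2/4)\,n}\sum_{k=1}^J\mathbb E|Y_k| .
$$
Since $\mathbb E|Y_k|\sim\sqrt{2b/(\pi J)}$, we conclude that
$$
\liminf_{n\to\infty}\sqrt n\operatorname{Err}(n,\gamma_n)\ge\frac\omega4\sqrt{\frac{\omega J}\pi}.
$$
As $J$ was arbitrary, part (b) follows. ∎

### A.6 Proof of Theorem 5

Put $M=M_0/\alpha$. Every weight in $\nu_T$ is at most $M/T$, so $\|\nu_T\|\le M$. Any two proposals, from any two histories, are therefore within a factor $R=e^{2LM}$ of each other.

Let $S$ and $S'$ differ only in coordinate $i$, and use primes for quantities computed from $S'$. Put
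$$
d_t=\sup_x|\log q_t(x)-\log q_t'(x)|,\qquad E_T=1+\sum_{t\le T}d_t .
$$
We have $|q_t-q_t'|\le d_t\max\{q_t,q_t'\}\le d_tRQ_T'/T$. Summing over $t\le T$ gives
$$
\Big|\frac{f_0}{Q_T}-\frac{f_0}{Q_T'}\Big|\le\frac{MR\,(E_T-1)}{T^2}.
$$
Accounting also for the replaced point, $\|\nu_T-\nu_T'\|\le\big(2M+MR(E_T-1)\big)/T$.

Let $C_0=\max\{1,2LM,LMR\}$. For consecutive batch ends $0<T<T^+$, we obtain $d_t\le C_0E_T/T$ for $T<t\le T^+$. Bernoulli's inequality then gives
$$
E_{T^+}\le E_T\Big(1+C_0\frac{T^+-T}T\Big)\le E_T\Big(\frac{T^+}T\Big)^{C_0}.
$$
Let $T_*$ be the first batch end that is at least $i$. Then $d_t=0$ for $t\le T_*$, and $T_*\ge\max\{i,T_1\}$. Iterating from $E_{T_*}=1$ shows that
$$
d_t\le\frac{C_0}n\Big(\frac n{\max\{i,T_1\}}\Big)^{C_0}\qquad(t\le n). \tag{11}
$$
If $T_1/n$ is bounded below, the right-hand side is $O(1/n)$. This proves the last claim of the theorem.

For a general schedule, put $c=1/(2C_0+2)$ and $n_0=\lceil n^{1-c}\rceil$. We may assume $n_0\le n/2$, since the remaining values of $n$ are absorbed into $C$. The first $n_0$ terms of $G[w]$ contribute at most $2Mn_0/n\le4Mn^{-c}$.

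Condition on $\mathcal F_{n_0}$. By (11), the remaining draws form a $\gamma$-stable sampler with $\gamma=C_0n^{cC_0-1}$, and $w_S$ is $M\gamma$-stable in those draws. As in (4), Theorems 1 and 2(a) bound their contribution in $L^p$ by an absolute constant times
$$
M\sqrt p\,\big(n^{-1/2}+C_0n^{cC_0-1/2}\big)\le2MC_0\sqrt p\,n^{-c}.
$$
This proves the moment bound. Taking $p>1/c$ and applying Markov's inequality and the Borel–Cantelli lemma gives almost sure convergence. ∎
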